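# ON THE ORDER OF CONVERGENCE OF WEIGHTED AND UNWEIGHTED SECANT UPDATES OF MATRIX FACTORIZATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Martínez proved local q-superlinear convergence for a family of least-change secant methods that update both factors of $B_k=A_k^{-1}R_k$ within prescribed linear manifolds. We add to the norm of the update weighted terms formed from earlier steps. The constraints are unchanged, and each iteration still uses one function value and no derivatives. Under his hypotheses, with weights depending on the Hölder exponent $p$, the weighted version of every member converges locally, q-superlinearly, and with R-order at least the root $\tau>1$ of $\tau^{n+1}=\tau^n+p$. No linear independence of the steps is assumed.

For the original methods we show that the error quotients of local runs are square summable, and we prove a converse. It holds for the Johnson–Austria and dense-triangular methods ($n\ge3$) and for Schubert's method with a particular pattern ($n\ge5$). On each linear system in a nonempty open set, every sequence of small $\ell^2$ norm is a termwise lower bound for the quotients of some run. In particular, these unweighted methods have runs of R-order one.

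## 1. INTRODUCTION

Let $F:\Omega\subset\mathbb R^n\to\mathbb R^n$. Quasi-Newton methods for the system $F(x)=0$ compute

$$x^{k+1}=x^k-B_k^{-1}F(x^k)\tag{1.1}$$

and require $B_{k+1}s_k=y_k$, where $s_k=x^{k+1}-x^k$ and $y_k=F(x^{k+1})-F(x^k)$.

Johnson and Austria [10] and Chadee [6] avoided refactoring $B_k$ by updating its triangular factors directly. Martínez [15] placed their methods in a general family. There $B_k=A_k^{-1}R_k$, and the pair $(A_k,R_k)$ receives the smallest correction compatible with its structure and with the secant equation. The family also contains both methods of Broyden and Schubert's method [18]. The main result of [15] is that, for good initial data, the iterates converge to a solution $x^*$ and

$$q_k=\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\longrightarrow0.\tag{1.2}$$

The broader theory in [16] gives conclusions of the same kind.

More is known for unstructured matrices. For Broyden's methods, error bounds of the form $(C/\sqrt k)^k$, and the square-summability argument behind them, appear in [4, 8, 12]. Gay [7] proved that Broyden's first method has R-order at least $2^{1/(2n)}$ when the Jacobian is Lipschitz. Projected updates were studied in [14].

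The $(n+1)$-point secant method attains a larger order, the positive root of $\tau^{n+1}=\tau^n+1$, provided its steps remain uniformly linearly independent [17]. Griewank, Schlenkrich and Walther [9] obtained this order without an independence assumption. Their update, however, uses derivatives of $F$ and does not preserve structure. We know of no comparable result for general structured factorizations. An obstacle is that a row with few free entries cannot, in general, satisfy several secant equations.

In this paper we enlarge the family of [15] by letting its norm depend on the earlier steps. Let $\theta$ measure the initial errors in the point and in the factors. Under the hypotheses of [15], and for small $\theta$, we prove the following.

1. Every method of the enlarged family, including every original one, satisfies $\sum_kq_k^2\le C\theta^2$ (Theorem 3.1).
2. With explicit weights depending on the Hölder exponent $p$, and for every choice of structure,
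$$\|x^k-x^*\|\le(C\theta)^{(\tau^k-1)/p}\|x^0-x^*\|,\qquad \tau^{n+1}=\tau^n+p$$
(Theorem 3.2). For $p=1$ this is the order of [9], obtained without derivatives and within the prescribed manifolds.
3. Without weights, the first statement is the best possible. For three members of the family and an open set of linear systems, any sequence with $\sum_k\eta_k^2\le c\theta^2$ satisfies $\eta_k\le q_k$ at every step of some run (Theorem 4.1).

In the third result the dimension and the system are fixed, and only the initial data depend on $\eta$. By comparison, the recent example of Liu, Li and Wen [13] for BFGS with exact line search fits a nonlinear function to one trajectory, and concerns the Q-order.

Several tools are borrowed. The proof of Theorem 3.1 adapts the bounded deterioration argument of [5, 15]. Treating past secant pairs by sequential or weighted least squares is an idea of Thomas [19] and of Bierlaire, Crittin and Thémans [2]. The telescoping of determinants in Lemma 3.3 is familiar from regression [11]. The proof of Theorem 4.1 uses Hadamard's graph transform, in the spirit of anti-integrable limits [1] and blenders [3].

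**NOTATION.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The matrix norms $\|\cdot\|_a$ and $\|\cdot\|_b$ come from scalar products. For $0<\alpha<1$ and a pair $Z=(A,R)$,

$$\|Z\|_\alpha^2=\alpha\|A\|_a^2+(1-\alpha)\|R\|_b^2 .$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. THE WEIGHTED FAMILY

Let $S_A,S_R\subset\mathbb R^{n\times n}$ be linear (affine) manifolds, let $S=S_A\times S_R$, and put

$$V(x,z)=\{(A,R)\in S:\ R(z-x)=A(F(z)-F(x))\}.$$

Fix $p>0$, $x^0\in\Omega$ and $Z_0=(A_0,R_0)\in S$. If $F(x^k)=0$ the method stops. Otherwise $x^{k+1}$ is given by (1.1) with $B_k=A_k^{-1}R_k$. Define

$$T_k(A,R)=\frac{Rs_k-Ay_k}{\|s_k\|},\qquad \|Z\|_{(k)}^2=\|Z\|_\alpha^2+\sum_{j<k}w_j\|T_jZ\|^2 .\tag{2.1}$$

The new factors are

$$Z_{k+1}=\operatorname{argmin}\{\|Z-Z_k\|_{(k)}:\ Z\in V(x^k,x^{k+1})\}.\tag{2.2}$$

The weights may be any numbers such that

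$$0\le w_k\le\bar w_k:=\left(\frac{\|s_0\|}{2^k\|s_k\|}\right)^{2p}.\tag{2.3}$$

The choice $w_k\equiv0$ gives exactly the family of [15], which we call *unweighted*. The choice $w_k\equiv\bar w_k$ is called *fully weighted*.

A method is of *pattern type* if both matrix norms are Frobenius norms and $S$ is defined by fixing some entries. We denote by $I_i^A$ and $I_i^R$ the free positions in row $i$ of $A$ and $R$. The following examples, from [15], are of this type.

**EXAMPLE 1.** *Johnson–Austria.* Here $A$ is unit lower triangular and $R$ is upper triangular. The method of [10] has $\alpha=1/2$; we allow any $\alpha$. Fixing further zeros gives Chadee's method.

**EXAMPLE 2.** *Dense-triangular.* Here $A$ is arbitrary and $R$ is upper triangular.

**EXAMPLE 3.** *Schubert.* Here $A=I$ and $R$ has a prescribed sparsity pattern.

For methods of pattern type, (2.2) separates by rows. Let $f$ be the vector with entries $-(y_k)_j/\|s_k\|$ for $j\in I_i^A$ and $(s_k)_j/\|s_k\|$ for $j\in I_i^R$. Keep a matrix $P_i$, initially $\operatorname{diag}(\alpha^{-1}I,(1-\alpha)^{-1}I)$. If $f\ne0$, the free entries of row $i$ receive the correction

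$$-(T_kZ_k)_i\,\frac{P_if}{f^TP_if},\tag{2.4}$$

and then $P_i$ is replaced by $P_i-w_kP_iff^TP_i/(1+w_kf^TP_if)$. If $f=0$, the row is unchanged. A row with $d$ free entries thus costs $O(d^2)$ operations and storage positions.

## 3. CONVERGENCE RESULTS

Let $\Omega$ be open, $x^*\in\Omega$ and $F(x^*)=0$. We assume that there are a pair of nonsingular matrices $Z_*=(A_*,R_*)\in S$ and a constant $c_0$ with this property: for all $x,z\in\Omega$, some $\tilde Z\in V(x,z)$ satisfies

$$\|\tilde Z-Z_*\|_\alpha\le c_0\max\{\|x-x^*\|,\|z-x^*\|\}^p.\tag{3.1}$$

The hypotheses of [15] imply (3.1). They say that the Jacobian is $p$-Hölder at $x^*$, and that its means over segments have factorizations in $S$, given by maps that are Lipschitz at $F'(x^*)$. One takes for $\tilde Z$ the factors of the mean Jacobian on $[x,z]$; see [15, Lemma 3.2].

Write

$$J^*=A_*^{-1}R_*,\qquad e_k=\|x^k-x^*\|,\qquad d_k=\|Z_k-Z_*\|_{(k)},$$

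$$\varepsilon_k=\frac{y_k-J^*s_k}{\|s_k\|},\qquad \theta=\|Z_0-Z_*\|_\alpha+e_0^p .$$

The constants in this section do not depend on $k$, the initial data or the weights. If an iterate equals $x^*$, all later errors and quotients are taken to be zero.

**LEMMA 3.1.** *There is $\theta_1>0$ such that, if $\|Z_k-Z_*\|_\alpha\le\theta_1$ and $0<e_k^p\le\theta_1$, then iteration $k$ is well defined, and*

$$e_{k+1}\le\tfrac14e_k,\qquad \tfrac34e_k\le\|s_k\|\le\tfrac54e_k,\tag{3.2}$$

$$\|\varepsilon_k\|\le Ce_k^p,\qquad \|T_kZ\|\le C\|Z\|_\alpha\ \text{ for all }Z,\qquad q_k\le C\|T_kZ_k\|.\tag{3.3}$$

**PROOF.** For $Z=(A,R)$ near $Z_*$, both factors have bounded inverses, and $\|A^{-1}R-J^*\|\le C\|Z-Z_*\|_\alpha$. Applying this to $\tilde Z$, we obtain for $x,z$ near $x^*$

$$\|F(z)-F(x)-J^*(z-x)\|\le C\max\{\|x-x^*\|,\|z-x^*\|\}^p\|z-x\|.\tag{3.4}$$

In particular, $\|x-x^*\|\le C\|F(x)\|$ near $x^*$. The identity

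$$B_k(x^{k+1}-x^*)=(B_k-J^*)(x^k-x^*)-\bigl(F(x^k)-J^*(x^k-x^*)\bigr)$$

gives $e_{k+1}\le C\theta_1e_k$. For small $\theta_1$ this proves (3.2) and $x^{k+1}\in\Omega$. By (3.1), problem (2.2) is then feasible, so it has a unique solution.

The first two bounds in (3.3) follow from (3.4). The third follows from $A_kF(x^{k+1})=-\|s_k\|\,T_kZ_k$. ∎

The next lemma shows that the deterioration remains bounded even when it is measured in the growing norms (2.1).

**LEMMA 3.2.** *Suppose that the hypotheses of Lemma 3.1 hold at iterations $0,\dots,k$. Then*

$$1=\bar w_0\le\dots\le\bar w_k,\qquad \bar w_ke_k^{2p}\le C4^{-pk}\theta^2.\tag{3.5}$$

*Moreover, there are $b_k,\gamma_k\ge0$, with $\gamma_k^2\le C(k+1)4^{-pk}\theta^2$, such that*

$$d_{k+1}^2\le d_k^2-b_k^2+\gamma_k^2,\qquad q_k\le C(b_k+\gamma_k).\tag{3.6}$$

**PROOF.** By (3.2), $\|s_{j+1}\|\le\frac5{12}\|s_j\|$ for $j<k$, and $e_k\|s_0\|/\|s_k\|\le\frac53e_0$. This gives (3.5).

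Let $V=V(x^k,x^{k+1})$. Take $\tilde Z\in V$ as in (3.1) and put $\gamma_k=\|\tilde Z-Z_*\|_{(k+1)}$. By (3.3) and (3.5),

$$\gamma_k^2\le c_0^2e_k^{2p}\Bigl(1+C\sum_{j\le k}w_j\Bigr)\le C(k+1)4^{-pk}\theta^2 .$$

Let $\hat Z$ be the projection of $Z_*$ on $V$ in the norm $\|\cdot\|_{(k)}$. Both $Z_k-Z_{k+1}$ and $Z_*-\hat Z$ are orthogonal to $Z_{k+1}-\hat Z$ in this norm. With $b_k=\|(Z_k-Z_{k+1})-(Z_*-\hat Z)\|_{(k)}$ we therefore have

$$d_k^2=\|Z_{k+1}-\hat Z\|_{(k)}^2+b_k^2,\qquad \|Z_{k+1}-Z_*\|_{(k)}^2=\|Z_{k+1}-\hat Z\|_{(k)}^2+\|\hat Z-Z_*\|_{(k)}^2 .$$

Since $T_k$ vanishes on $V$ and $\|\hat Z-Z_*\|_{(k)}\le\|\tilde Z-Z_*\|_{(k)}$,

$$d_{k+1}^2=d_k^2-b_k^2+\|\hat Z-Z_*\|_{(k)}^2+w_k\|T_k(\tilde Z-Z_*)\|^2\le d_k^2-b_k^2+\gamma_k^2 .$$

Finally,

$$q_k\le C\|T_k(Z_k-Z_{k+1})\|\le C\|Z_k-Z_{k+1}\|_{(k)}\le C(b_k+\gamma_k).\qquad∎$$

**THEOREM 3.1.** *Assume (3.1). There are $\theta_0,C>0$ such that, if $\theta\le\theta_0$, every method (2.1)–(2.3) is well defined, $q_k\le1/4$ for all $k$, and*

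$$\sum_{k\ge0}q_k^2\le(C\theta)^2 .$$

*In particular, $x^k\to x^*$ q-superlinearly, and $e_k\le(C\theta/\sqrt k)^ke_0$ for $k\ge1$.*

**PROOF.** If Lemma 3.1 applies at iterations $0,\dots,k$, then (3.6) gives

$$d_{k+1}^2+\sum_{j\le k}b_j^2\le d_0^2+\sum_{j\le k}\gamma_j^2\le C\theta^2.\tag{3.7}$$

Also $\|Z_{k+1}-Z_*\|_\alpha\le d_{k+1}$ and $e_{k+1}\le e_0$. For small $\theta_0$, Lemma 3.1 therefore applies at iteration $k+1$, unless $x^{k+1}=x^*$. By induction (3.7) holds throughout the run, and (3.6) bounds $\sum q_k^2$. The last assertion is the arithmetic-geometric mean inequality applied to $q_0^2,\dots,q_{k-1}^2$. ∎

We now turn to the fully weighted methods. Put $t_k=2^k\|s_k\|/\|s_0\|$, so that $w_k=t_k^{-2p}$.

**LEMMA 3.3.** *Under the hypotheses of Theorem 3.1, let $w_j=\bar w_j$ for all $j$. If $x^{k+1}\ne x^*$, then*

$$t_{k+1}\le(C\theta)^{k+1}\prod_{j=0}^{k-n}t_j^{\,p},\tag{3.8}$$

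*where an empty product equals 1.*

**PROOF.** Define

$$u_j=\frac{s_j}{\|s_j\|},\qquad W_k=I+\sum_{j<k}w_ju_ju_j^T,\qquad E_k=R_k-A_kJ^* .$$

Since $R_*=A_*J^*$, we have $\|E_k\|\le C\theta$ and

$$E_ku_j=T_j(Z_k-Z_*)+(A_k-A_*)\varepsilon_j .$$

By (3.3) and (3.5), $\sum_jw_j\|\varepsilon_j\|^2\le C\theta^2$. Together with (3.7), this gives

$$\|E_kW_kE_k^T\|\le\|E_k\|^2+\sum_{j<k}w_j\|E_ku_j\|^2\le C\theta^2 .$$

Consequently $\|E_ku_k\|^2\le C\theta^2\,u_k^TW_k^{-1}u_k$. Now $T_kZ_k=E_ku_k-A_k\varepsilon_k$, and $t_{k+1}/t_k\le\frac{10}3q_k$ by (3.2). So (3.3) yields

$$w_k\Bigl(\frac{t_{k+1}}{t_k}\Bigr)^2\le C\theta^2\bigl(1+w_ku_k^TW_k^{-1}u_k\bigr)=C\theta^2\,\frac{\det W_{k+1}}{\det W_k}.$$

Multiplying these inequalities over the iterations $0,\dots,k$, we obtain

$$t_{k+1}^2\prod_{j=0}^kw_j\le(C\theta^2)^{k+1}\det W_{k+1}.\tag{3.9}$$

Let $U$ have columns $\sqrt{w_j}\,u_j$, $0\le j\le k$. Then $\det W_{k+1}=\det(I+U^TU)$ is the sum of the $2^{k+1}$ principal minors of $U^TU$, the empty minor being 1. Minors of order greater than $n$ vanish. By Hadamard's inequality, each remaining minor is at most the product of the corresponding weights. The weights are nondecreasing and at least 1, so

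$$\det W_{k+1}\le2^{k+1}\prod_{j=\max\{0,k-n+1\}}^kw_j .$$

Substitution in (3.9) proves (3.8). ∎

**THEOREM 3.2.** *Assume (3.1), and let $\tau>1$ solve $\tau^{n+1}=\tau^n+p$. There are $\theta_0,C>0$, with $C\theta_0<1$, such that for $\theta\le\theta_0$ the fully weighted method satisfies the conclusions of Theorem 3.1 and*

$$\|x^k-x^*\|\le(C\theta)^{(\tau^k-1)/p}\,\|x^0-x^*\|,\qquad k\ge1 .$$

*Its R-order is therefore at least $\tau$.*

**PROOF.** Take $C$ from (3.8) and decrease $\theta_0$ so that $C\theta_0<1$. Define $N_k=0$ for $k\le0$, and

$$N_{k+1}=k+1+p\sum_{j=0}^{k-n}N_j,\qquad k\ge0 .$$

By (3.8) and induction, $t_k\le(C\theta)^{N_k}$ as long as $x^k\ne x^*$.

The numbers $a_k=1+pN_k$ satisfy $a_{k+1}=a_k+pa_{k-n}$ for $k\ge0$, and $a_k=1\ge\tau^k$ for $k\le0$. Hence $a_k\ge\tau^k$ for all $k$. Finally, (3.2) gives $e_k\le\frac53\,2^{-k}t_ke_0\le t_ke_0$ for $k\ge1$. ∎

## 4. SOME UNWEIGHTED METHODS IN THE FAMILY

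We show that Theorem 3.1 has a converse for the original methods, so that Theorem 3.2 fails without weights. In this section $w_k\equiv0$, the method is of pattern type, $n\ge3$, and

$$F(x)=Jx,\qquad J=A_*^{-1}R_*,\qquad Z_*=(A_*,R_*)\in S,$$

with $J$ nonsingular. Hypothesis (3.1) holds with $\tilde Z=Z_*$.

### A. REDUCTION TO THREE ROWS

Let $\Pi$ consist of the first three columns of the $n\times n$ identity. Put $X=R_*^{-1}\Pi$ and $Y=A_*^{-1}\Pi=JX$. Let $D_i^A$ and $D_i^R$ be the coordinate projections associated with $I_i^A$ and $I_i^R$. Suppose that the matrices

$$G_i=\frac{X^TD_i^RX}{1-\alpha}+\frac{Y^TD_i^AY}{\alpha},\qquad i=1,2,3,\tag{4.1}$$

are positive definite. For nonzero $z\in\mathbb R^3$, let $\Lambda(z)$ be the $3\times3$ matrix with rows $z^TG_i/(z^TG_iz)$. It does not change if each $G_i$ is multiplied by a positive number.

Given $\delta>0$ and a linear operator $\mathcal L$ on $\mathbb R^{3\times3}$, consider the iteration

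$$E_{k+1}=E_k-\operatorname{diag}(E_kz_k)\Lambda(z_k),\qquad z_{k+1}=\delta M(E_k,E_{k+1})E_kz_k,\tag{4.2}$$

where $E_k\in\mathbb R^{3\times3}$ and

$$M(E,E')=(I+\mathcal LE'+\delta E')^{-1}(I+\mathcal LE')(I+\mathcal LE)^{-1}.$$

**LEMMA 4.1.** *There is an operator $\mathcal L_0$ with the following property. Let $\delta$ be small, let $\mathcal L=\delta\mathcal L_0$, and let $(E_k,z_k)$ solve (4.2) with $\|E_k\|\le3$ and $z_k\ne0$ for all $k$. Then the method has a run with*

$$\|Z_0-Z_*\|_\alpha\le C\delta,\qquad C^{-1}\|z_k\|\le\|x^k\|\le C\|z_k\|,$$

*where $C$ depends only on the method and on $Z_*$.*

**PROOF.** If $E$ has rows $r_i^T$, let $\mathcal A(E)$ and $\mathcal R(E)$ be the $n\times n$ matrices whose $i$-th rows, for $i\le3$, are the transposes of

$$-\frac{D_i^AYG_i^{-1}r_i}{\alpha}\qquad\text{and}\qquad\frac{D_i^RXG_i^{-1}r_i}{1-\alpha},$$

and whose other rows vanish. By (4.1), $\mathcal R(E)X-\mathcal A(E)Y=\Pi E$. Define $\mathcal L_0E=\Pi^T\mathcal A(E)Y$ and

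$$Z_k=Z_*+\delta(\mathcal A(E_k),\mathcal R(E_k)),\qquad K_k=I+\mathcal LE_k,$$

$$\phi_k=-z_k-\delta K_k^{-1}E_kz_k,\qquad x^k=X\phi_k .$$

Then $Z_k\in S$. For small $\delta$ its factors are nonsingular and the stated bounds hold.

The second equation of (4.2) says that $\phi_{k+1}=\phi_k+z_k$. Hence $s_k=Xz_k$ and $y_k=Yz_k$. From $A_kY=\Pi K_k$ and $R_kX=\Pi(K_k+\delta E_k)$ we get

$$R_ks_k=-A_kF(x^k),\qquad R_ks_k-A_ky_k=\delta\,\Pi E_kz_k .$$

The first equality is (1.1). By the second and (2.4), the update leaves the rows $i>3$ unchanged, and adds to row $i\le3$ of the pair the transposes of

$$-\frac{\delta(E_kz_k)_i}{z_k^TG_iz_k}\left(-\frac{D_i^AYz_k}{\alpha},\ \frac{D_i^RXz_k}{1-\alpha}\right).$$

By the first equation of (4.2), this is row $i$ of $Z_{k+1}-Z_k$. ∎

### B. PRESCRIBING THE QUOTIENTS

Define the column vectors

$$\ell_1=(5,0,1),\qquad \ell_2=(0,5,1),\qquad \ell_3=(0,0,1),$$

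$$v_1=(-1,4,5),\qquad v_2=(-4,1,-5),\qquad v_3=(5,-5,0).$$

Then $v_1+v_2+v_3=0$, and $\ell_i^Tv_j=0$ exactly when $i=j$. We call a positive sequence $\zeta$ *$\lambda$-regular* if $\lambda^{-1}\le\zeta_{k+1}/\zeta_k\le\lambda$ for all $k$.

**LEMMA 4.2.** *Let $H_1^*,H_2^*,H_3^*$ be symmetric, with $v_i^TH_i^*v_i>0$. There are $\rho,C>0$ and $\lambda>1$ with the following property. Suppose that the matrices*

$$G_i=\ell_i\ell_i^T+\epsilon H_i,\qquad 0<\epsilon\le\rho,\quad\|H_i-H_i^*\|\le\rho,$$

*are symmetric positive definite. Then there is $c>0$ such that, whenever $0<\delta\le\rho$, $\|\mathcal L\|\le\rho$, and $\zeta$ is $\lambda$-regular with $\|\zeta\|_{\ell^2}\le c$, iteration (4.2) has a solution with $\|E_k\|\le3$, $z_k\ne0$ and*

$$C^{-1}\delta\zeta_k\le\frac{\|z_{k+1}\|}{\|z_k\|}\le C\delta\zeta_k\qquad\text{for all }k\ge0 .$$

The proof is given in the Appendix.

**THEOREM 4.1.** *Fix $\alpha\in(0,1)$ and one of these unweighted methods:*

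*(i) the Johnson–Austria or the dense-triangular method, with $n\ge3$;*

*(ii) Schubert's method, with $n\ge5$ and the pattern whose only fixed zeros are the entries $(2,1)$, $(3,1)$ and $(3,2)$.*

*There is a nonempty open set of nonsingular matrices $J$ (open within the pattern, in case (ii)), each of which has a factorization $Z_*\in S$ and constants $c,C,\delta_0>0$, $\lambda>1$ with the following property.*

*Let $0<\delta\le\delta_0$, and let $\eta_k\ge0$ satisfy $\|\eta\|_{\ell^2}\le c\delta$. Then the method has a nonterminating run on $F(x)=Jx$, with $\|Z_0-Z_*\|_\alpha\le\delta$ and with any prescribed value of $\|x^0\|>0$, such that*

$$q_k\ge\eta_k\qquad\text{for all }k\ge0 .$$

*If $\eta$ is $\lambda$-regular, the run can be chosen so that also $q_k\le C\eta_k$ for all $k$.*

**PROOF.** For $t>0$, let $J_t$ be the inverse of the upper triangular matrix with rows $t^{-3}\ell_1^T$, $t^{-2}\ell_2^T$, $t^{-1}\ell_3^T$. Take $A_*=I$ and

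$$J=R_*=\begin{pmatrix}J_t&0\\-QJ_t&I\end{pmatrix},\qquad\text{so that}\qquad X=\begin{pmatrix}J_t^{-1}\\Q\end{pmatrix},\quad Y=\Pi .$$

In case (i) we let $Q=0$. In case (ii) we let $Q_{11}=Q_{22}=1$, with all other entries zero. In each case

$$(1-\alpha)G_i=\sum_{j=i}^3t^{2j-8}\ell_j\ell_j^T+C_i ,$$

where $C_i$ is a nonnegative diagonal matrix, independent of $t$, whose first $i-1$ diagonal entries are positive. Hence $G_i$ is positive definite. Moreover,

$$(1-\alpha)t^{8-2i}G_i=\ell_i\ell_i^T+t^2H_i,$$

and as $t\to0$ the $H_i$ tend to $H_1^*=\ell_2\ell_2^T$, $H_2^*=\ell_3\ell_3^T$, $H_3^*=C_3$. These limits satisfy $v_i^TH_i^*v_i>0$.

Take $\rho$ from Lemma 4.2, and fix $t$ so that $t^2<\rho$ and $\|H_i-H_i^*\|<\rho$. These conditions and positive definiteness persist for nearby matrices $J$. Here we use $A_*=I$ in case (ii), and in case (i) the LU factorization, which is continuous in $J$. This defines the open set.

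If $\eta$ is $\lambda$-regular, apply Lemmas 4.2 and 4.1 with $\delta/C'$ in place of $\delta$ and with $\zeta=C''\eta/\delta$, for sufficiently large constants $C'$ and $C''$. This gives both bounds on $q_k$. Multiplying $x^0$ by a nonzero number changes neither $Z_k$ nor $q_k$.

For a general $\eta$, which we may assume nonzero, put $\bar\eta_k=\sum_j\lambda^{-|k-j|}\eta_j$. This sequence is $\lambda$-regular and dominates $\eta$. Also $\|\bar\eta\|_{\ell^2}\le\frac{\lambda+1}{\lambda-1}\|\eta\|_{\ell^2}$ by Young's inequality. After decreasing $c$, the first case applies to $\bar\eta$. ∎

**COROLLARY 4.1.** *Fix a method and a matrix $J$ as in Theorem 4.1, and consider the nonterminating runs covered by Theorem 3.1.*

*(a) A nonnegative sequence $\eta$ satisfies $\eta_k\le q_k$ for all large $k$ along some such run if and only if $\sum\eta_k^2<\infty$.*

*(b) Some such run has $\sum q_k^r=\infty$ for every $r\in(0,2)$, and $\log\|x^k\|\sim-\frac12k\log k$. Its R-order is one.*

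**PROOF.** Necessity in (a) is Theorem 3.1. For sufficiency, replace finitely many terms of $\eta$ by zero and use Theorem 4.1. For (b), use the two-sided bound with $\eta_k$ a small multiple of $(k+k_0)^{-1/2}/\log(k+k_0)$, where $k_0$ is large. ∎

## 5. FINAL REMARKS

For the family of [15] as a whole, square summability is the sharp form of (1.2). The weights (2.3) overcome this limit for every choice of $S_A$ and $S_R$. When $p=1$ they give order at least $1+(1+o(1))(\log n)/n$, whereas Gay's bound for Broyden's unstructured method is $1+O(1/n)$. For $n=p=1$ we recover the order of the scalar secant method. We have not proved that $\tau$ is optimal for $n\ge2$.

The weights require a valid exponent $p$; an underestimate only lowers the guaranteed order. The update (2.4) costs $O(n)$ operations when the rows have boundedly many free entries, but $O(n^3)$ as written for dense factors. All results concern exact arithmetic, and the rapid growth of the weights will need care in floating point.

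The slow runs of Section 4 use badly scaled matrices and specially chosen initial data. We make no claim about the typical speed of the unweighted methods.

## APPENDIX. PROOF OF LEMMA 4.2

We build solutions in which $E_k$ stays near a rank-one matrix while the direction of $z_k$ moves among $v_1,v_2,v_3$. Near $v_i$, a displacement of $z$ of size $\epsilon$ changes row $i$ of $\Lambda(z)$ by an amount of order one. These displacements serve as controls, and all of them are finally encoded in the initial data. Letters introduced below are local to this appendix.

### Step 1. Coordinates

Let $\mathbf 1=(1,1,1)$, $o=(1,0,0)$ and $b_*=(1,1,-3/5)$. Then $b_*^Tv_i=0$ for all $i$, and $b_*^To=1$. We use vectors $b$ with $b^To=1$, and describe them by $\beta=(b^Tv_1,b^Tv_2)$. For $a\in\mathbb R^3$ and $h\in\mathbb R$, put

$$\pi=\bigl(\beta,\ a-\mathbf 1,\ h,\ \epsilon,\ \delta,\ \mathcal L,\ (H_i-H_i^*)_{i\le3}\bigr),$$

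and let $|\pi|$ be the largest norm of its components. All scalars named $u$, $\xi$ or $\mu$ range over a bounded set, and $|\pi|$ is small.

Let $\mathsf z_i(b,u)$ be the solution $z$ of

$$b^Tz=0,\qquad\ell_i^Tz=\epsilon u,\qquad v_i^Tz=v_i^Tv_i .$$

Since $b_*,\ell_i,v_i$ are independent, this solution is unique and analytic, and it equals $v_i$ at $\pi=0$. At $z=\mathsf z_i(b,u)$, row $i$ of $\Lambda(z)$ is

$$\frac{(u\ell_i+H_iz)^T}{\epsilon u^2+z^TH_iz}.\tag{A.1}$$

The denominator of a row $j\ne i$ equals $(\ell_j^Tv_i)^2\ne0$ at $\pi=0$. Thus $\Lambda(z)$ extends analytically, as a function of $(\pi,u)$, to a neighborhood of $\pi=0$. It always satisfies $\Lambda(z)z=\mathbf 1$.

A *state* of type $(i_-,i,i_+)$, with $i_-\ne i\ne i_+$, is a list $(b,a,h,u_-;u,u_+,\xi)$. Put $z_-=\mathsf z_{i_-}(b,u_-)$ and $z=\mathsf z_i(b,u)$. The basis dual to $(z_-,z,o)$ has the form $(m_-,m,b)$. Define

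$$b'=b+h\xi m_-,\qquad z_+=\mathsf z_{i_+}(b',u_+),$$

$$E=ab^T+hgm^T,\qquad E'=E-h\operatorname{diag}(g)\Lambda(z),\qquad a'=E'o,$$

where $g$ solves $M(E,E')g=z_+$. Since $M\equiv I$ at $\pi=0$, the implicit function theorem gives a unique analytic solution $g$ near $v_{i_+}$.

We have $Ez=hg$. Therefore, for $\epsilon>0$, one step of (4.2) acts as

$$(E,z)\longmapsto(E',\ \delta h\,z_+).\tag{A.2}$$

Rescaling $z$ in (4.2) rescales the later vectors and leaves the matrices unchanged. So, when $\delta h\neq0$, we may continue from $(E',z_+)$.

Since $b^Tz_+=-h\xi m_-^Tz_+$, we have $E'z=0$ and $E'z_+=hr$, where

$$r=-\xi(m_-^Tz_+)a+(m^Tz_+)g-\operatorname{diag}(g)\Lambda(z)z_+ .$$

Consider a second state $(b',a',\mu h,u;u_+,u_{++},\xi')$, of type $(i,i_+,i_{++})$, with associated vector $g'$. Because $b'^Tz=0$, its first two basis vectors are $z$ and $z_+$. Its matrix sends $z,z_+,o$ to $0,\mu hg',a'$. Hence it represents $(E',z_+)$ whenever

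$$r=\mu g'.\tag{A.3}$$

### Step 2. The equations at $\pi=0$

Let $l$ be the index different from $i_-$ and $i$. Then $v_{i_+}=\chi v_{i_-}+\chi'v_i$, where $\chi=1$ if $i_+=i_-$ and $\chi=-1$ if $i_+=l$. At $\pi=0$, equation (A.3) becomes

$$\mu v_{i_{++}}+\chi\bigl(\xi\mathbf 1+\operatorname{diag}(v_{i_+})\Lambda v_{i_-}\bigr)=0.\tag{A.4}$$

Components $i_-$ and $l$ of $\Lambda v_{i_-}$ are $0$ and $-1$. The corresponding equations are

$$\mu(v_{i_{++}})_{i_-}+\chi\xi=0,\qquad \mu(v_{i_{++}})_l+\chi\xi=\chi(v_{i_+})_l.\tag{A.5}$$

By (A.1), the remaining equation is affine in $u$, with coefficient

$$\chi\,(v_{i_+})_i\,\frac{\ell_i^Tv_{i_-}}{v_i^TH_i^*v_i}.$$

We use only the quadruples $(i_-,i,i_+,i_{++})$ of the forms $(3,j,3,j')$ and $(j,3,j',3)$, with $j,j'\in\{1,2\}$. For these, $(v_{i_+})_i=\pm5$, and (A.5) is nonsingular, with the solutions shown in Table 1. So (A.4) is a nonsingular affine system in $(\mu,\xi,u)$ that involves no other variable.

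| $j\to j'$ | $(\mu,\xi)$ for $(3,j,3,j')$ | $(\mu,\xi)$ for $(j,3,j',3)$ | $\mu_{jj'}$ | $D_{jj'}$ |
|---|---|---|---|---|
| $1\to1$ | $(5,\,-25)$ | $(-2/5,\,2)$ | $-2$ | $(10,15)$ |
| $1\to2$ | $(-5/6,\,-25/6)$ | $(1/10,\,1/2)$ | $-1/12$ | $(-5,55)/12$ |
| $2\to1$ | $(-5/6,\,25/6)$ | $(1/10,\,-1/2)$ | $-1/12$ | $(-55,5)/12$ |
| $2\to2$ | $(5,\,25)$ | $(-2/5,\,-2)$ | $-2$ | $(-15,-10)$ |

*Table 1: The four double steps.*

The last two columns combine the two steps. One step multiplies $h$ by $\mu$ and adds $h\xi(m_-^Tv_1,m_-^Tv_2)$ to $\beta$. At $\pi=0$, the vector $m_-$ takes the values $1,0,-1$ on $v_{i_-},v_i,v_l$. With coefficients evaluated at $\pi=0$, a double step is thus

$$(h,\beta)\longmapsto(\mu_{jj'}h,\ \beta+hD_{jj'}).$$

### Step 3. Eight routes

A *route* $P$ is a sequence $j_0,\dots,j_d$ in $\{1,2\}$, with $d\ge1$ and $j_0=j_d=1$. It stands for $2d$ steps through the indices $3,j_0,3,j_1,\dots,3,j_d,3$, so it begins and ends at states of type $(3,1,3)$. If $\varphi_{jj'}(x)=D_{jj'}+\mu_{jj'}x$, its total coefficients $(\mu_P,D_P)$ are given by

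$$\varphi_{j_0j_1}\circ\dots\circ\varphi_{j_{d-1}j_d}(x)=D_P+\mu_Px .$$

Call $P$ *raising* if $|\mu_P|\ge4$, and *lowering* if $|\mu_P|\le1/4$. We claim that there is a set of eight routes with this property:

> (∗) For each unit vector $e\in\mathbb R^2$, the set contains a raising route and a lowering route with $e^TD_P\le-2$.

The map $\varphi_{11}$ has the fixed point $c_1=(10/3,5)$. From Table 1,

$$\Psi(x):=\varphi_{12}\varphi_{21}(x)=\frac{(-5,655)+x}{144},\qquad \Theta(x):=\varphi_{12}\varphi_{22}\varphi_{21}(x)=\frac{(5,395)-x}{72}.$$

The fixed point of $\Psi$ is $c_2=(-5,655)/143$. The vectors $c_2-c_1$ and $\Theta(c_2)-c_1$ have signs $(-,-)$ and $(-,+)$, so they are independent.

Consider the routes with maps $\varphi_{11}^N\Psi^{N'}$ and $\varphi_{11}^N\Theta\Psi^{N'}$. For large $N$ we can choose $N'$ so that $|\mu_P|\in[4,576)$, and also so that $|\mu_P|\in(1/576,1/4]$. With either choice $N'\to\infty$ as $N\to\infty$. Hence $(-2)^{-N}D_P$ tends to $c_2-c_1$ for the first kind of route, and to $\Theta(c_2)-c_1$ for the second. Taking two consecutive large values of $N$ gives (∗).

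Fix these eight routes. Let $k_*$ be their largest number of steps, and put $\lambda=2^{1/k_*}$. From now on, the constants in $O(\cdot)$ depend only on the $H_i^*$.

### Step 4. Solving along a route

Let $T$ exceed by 1 the absolute values of all $u$ and $\xi$ found in Step 2, and put $U=[-T,T]^3$. Write $\omega=(u,u_+,\xi)$ for the last three coordinates of a state.

For a route of $2d$ steps, prescribe the coordinates $(b,a,h,u_-)$ of the first state, with $|u_-|\le T$, and the coordinates $\omega'\in U$ of the last state. Given the unknowns $(\mu_k,\xi_k,u_k)$, $0\le k<2d$, Step 1 determines all the states recursively. We impose the $2d$ equations (A.3).

At $\pi=0$ these equations decouple into the nonsingular systems (A.4), which do not involve $(u_-,\omega')$. The implicit function theorem, applied uniformly over the compact set $[-T,T]\times U$, gives a solution that is analytic in $(\pi,u_-,\omega')$. With primes now denoting the last state, we obtain

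$$\omega=f,\qquad u_-'=f_0,\qquad h'=\mu h,\qquad\beta'=\beta+hD,\qquad a'=a+hK.\tag{A.6}$$

Here $f,f_0,\mu,D,K$ are analytic in $(\pi,u_-,\omega')$. At $\pi=0$ the first four are constant, with $\mu=\mu_P$ and $D=D_P$. For small $\rho$ and $|\pi|\le\rho$, we deduce:

- All five functions and their first derivatives are $O(1)$.
- The functions $f,f_0,\mu,D$ are within $O(\rho)$ of their constant values, and their derivatives in $\omega'$ are $O(\rho)$. In particular, $f\in U$ and $|f_0|\le T$.
- At each state of the route, $E=\mathbf 1b_*^T+O(\rho)$, $z=v_i+O(\rho)$ and $g=v_{i_+}+O(\rho)$. In particular, $\|E\|\le3$.
- The values $|h_k|$ along the route lie between fixed positive multiples of $|h|$.

### Step 5. Graphs

Let $0<\nu\le\rho$, and put $\sigma=(\beta/\nu,\,a,\,\log|h|,\,u_-)$. Let $\Sigma$ be the convex set of those $\sigma$ for which

$$\|\beta\|\le\nu,\qquad\|a-\mathbf 1\|\le\rho,\qquad|h|\le\rho\nu,\qquad|u_-|\le T .$$

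For a fixed sign of $h$, write (A.6) as $\omega=f(\sigma,\omega')$, $\sigma'=\Phi(\sigma,\omega')$. By Step 4 and the bound $|h|/\nu\le\rho$, both maps are $L$-Lipschitz in $\sigma$ and $L\rho$-Lipschitz in $\omega'$ on $\Sigma\times U$. The constant $L$ is independent of $\rho$ and $\nu$. We require $4L^2\rho\le1$.

A *graph* is a $2L\rho$-Lipschitz map $\Gamma:U\to\Sigma$, together with a sign for $h$. It represents the states $(\Gamma(\omega),\omega)$, over which $\sigma$ varies by $O(\rho)$.

Given a graph, a route and $\omega'\in U$, the map $\omega\mapsto f(\Gamma(\omega),\omega')$ is a contraction of $U$ with constant at most $1/2$. Its fixed point $\psi(\omega')$ is $2L\rho$-Lipschitz in $\omega'$. Put

$$\Gamma'(\omega')=\Phi\bigl(\Gamma(\psi(\omega')),\omega'\bigr).$$

The Lipschitz constant of $\Gamma'$ is at most $L\rho+L(2L\rho)^2\le2L\rho$, and the sign of $h'$ is constant. So $\Gamma'$ is again a graph, provided its values lie in $\Sigma$. Every state of $\Gamma'$ is reached by (4.2), up to the scaling of $z$, from a state of $\Gamma$.

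### Step 6. Choosing the routes

We fix $\rho$ small enough for Steps 4 and 5 and for the estimates on $h$ and $\beta$ below. Once the $G_i$ are given, we choose $\nu$, and then $c$.

Start with the constant graph $\Gamma_0$ given by $\beta=0$, $a=\mathbf 1$, $h=\zeta_0$, $u_-=0$. Let $B=2+\max_P\bigl|\log|\mu_P|\bigr|$. Suppose that routes with a total of $k$ steps have led to a graph $\Gamma$ on which

$$\bigl|\log(|h|/\zeta_k)\bigr|\le B.\tag{A.7}$$

Inspect the state of $\Gamma$ with $\omega=0$. Choose a raising route if $|h|\le\zeta_k$ there, and a lowering route otherwise. If $\|\beta\|>\nu/2$ there, choose it according to (∗), with $e=\operatorname{sign}(h)\,\beta/\|\beta\|$. We verify that $\Gamma'$ takes values in $\Sigma$ and satisfies (A.7).

*The bound on $h$.* Over one route, $\log\zeta_k$ changes by at most $\log2$. For small $\rho$, the increment of $\log(|h|/\zeta_k)$ therefore has the sign of $\log|\mu_P|$ and absolute value at most $B-1$. Since $\log|h|$ varies by at most 1 on $\Gamma$, the choice of route preserves (A.7). By Step 4, at every step of the solution segments constructed so far,

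$$C^{-1}\zeta_j\le|h_j|\le C\zeta_j,\tag{A.8}$$

with $C$ independent of $\rho$ and $\nu$. Taking $c=\rho\nu/C$ gives $\sum_jh_j^2\le(\rho\nu)^2$, and in particular $|h'|\le\rho\nu$.

*The bound on $\beta$.* If $\|\beta\|\le\nu/2$ at $\omega=0$, then $\|\beta'\|/\nu\le\frac12+O(\rho)\le1$. Otherwise, $\operatorname{sign}(h)(\beta/\nu)^TD\le-1+O(\rho)$ on the whole graph. Then

$$\|\beta'/\nu\|^2\le\|\beta/\nu\|^2+\frac{|h|}{\nu}\bigl(-2+O(\rho)\bigr)\le1 .$$

*The bound on $a$.* Each state of $\Gamma'$ ends a solution segment that starts on $\Gamma_0$. Let $r_{i,j}^T$ be row $i$ of $E_j$ on this segment, and scale $z_j$ as in Step 1. Direct expansion of (4.2) gives

$$r_{i,j+1}^TG_i^{-1}r_{i,j+1}=r_{i,j}^TG_i^{-1}r_{i,j}-\frac{h_j^2\,(g_j)_i^2}{z_j^TG_iz_j}.$$

This row is $b_*+O(\nu)$ at the start and $a_i'b_*+O(\nu)$ at the end. Summing over $j$ and using $\sum_jh_j^2\le\nu^2$, we get

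$$|(a_i')^2-1|\le C_G\,\nu ,$$

where $C_G$ depends on the $G_i$, but not on $\nu$, $\delta$, $\mathcal L$, $\zeta$ or the length of the segment. By (A.6), $a_i'=1+O(\rho)>0$. Choosing $\nu$ small therefore gives $\|a'-\mathbf 1\|\le\rho$.

The bound $|u_-'|\le T$ was obtained in Step 4. Hence the construction continues indefinitely.

### Step 7. The initial data

Let $\psi_1,\psi_2,\dots$ be the maps of Step 5 for the successive routes. The sets $\psi_1\circ\dots\circ\psi_j(U)$ are nonempty, compact and nested, so they have a common point $\omega$. Let $(E_0,z_0)$ be the pair represented by the state $(\Gamma_0(\omega),\omega)$.

For every $j$, this pair starts a solution segment that follows the first $j$ routes. Since (4.2) is deterministic, all these segments belong to one infinite solution. Along it, $\|E_k\|\le3$ by Step 4. By (A.2), (A.8) and Step 4, the quotient $\|z_{k+1}\|/\|z_k\|$ lies between fixed positive multiples of $\delta\zeta_k$. ∎
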